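\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{appendix}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rad}{rad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\ip[2]{\langle}{\rangle}{#1,#2}

\title{On the Dimension-Free Concentration of Simple Tensors via Self-Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

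\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sharp bound of Al-Ghattas, Chen and Sanz-Alonso on sums of subgaussian simple tensors. An elementary exponential inequality shows that the error process has subgaussian increments on a single likely event, so that Talagrand's comparison inequality applies to it directly.
\end{abstract}

\section{Introduction}

Suppose that we observe independent copies $X_1,\ldots,X_N$ of a centered random vector $X\in\R^d$ and wish to learn its moment tensor $\E X^{\otimes p}$, where $p\ge2$ is an integer. Averaging the simple tensors $X_i^{\otimes p}$ incurs the error
\begin{equation}\label{eq:error}
\norm*{\frac1N\sum_{i=1}^N X_i^{\otimes p}-\E X^{\otimes p}}
\coloneqq\sup_{v\in S^{d-1}}\abs*{\frac1N\sum_{i=1}^N\ip{X_i}{v}^p-\E\ip{X}{v}^p}.
\end{equation}
How many observations make this error small? For subgaussian data, one can answer without reference to $d$. What matters is the size of the covariance matrix $\Sigma$ of $X$ and its effective rank
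$$
r(\Sigma)\coloneqq\frac{\tr(\Sigma)}{\norm{\Sigma}}.
$$

For $p=2$, the sharp bound is due to Koltchinskii and Lounici \cite{KL}. Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}, building on work of Schechtman \cite{Sch}, found another route to it through their matrix deviation inequality. They verify that a suitable process has subgaussian increments and leave the rest to Talagrand's comparison inequality. This works with any bounded set in place of the sphere.

For $p>2$, earlier estimates include those of Gu\'edon and Rudelson \cite{GR} and Zhivotovskiy \cite{Zh}. The sharp bound was established by Al-Ghattas, Chen and Sanz-Alonso \cite{ACS}, using chaining methods of Mendelson \cite{Men} and Bednorz \cite{Bed}; see \cite{CS,Shang} for extensions. The simplest previous proof that we know of is due to Abdalla and Vershynin \cite{AV}. They symmetrize the process, expand it along an admissible sequence, and split every link of the chain into large and small coordinates. The pieces are then estimated with bounds on order statistics and the $\ell^p$ matrix deviation inequality of Sheu and Wang \cite{SW}.

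This note shows that all of those steps can be omitted. We keep one idea from \cite{ACS,AV}, which is to work on the event where the empirical moments of order $2(p-1)$ are uniformly bounded. Our observation is that, after multiplication by the indicator of this event, the error process itself has subgaussian increments. This follows from Taylor's formula (see Lemma~\ref{lem:products}), and it makes the strategy of \cite{Sch,LMPV} available for every $p$.

We use the following notation. For $T\subset\R^d$ and $g\sim N(0,I_d)$, put
$$
\rad(T)\coloneqq\sup_{v\in T}\norm{v}_2,\qquad
\gamma(T)\coloneqq\E\sup_{v\in T}\abs{\ip{g}{v}}\ge\sqrt{2/\pi}\,\rad(T).
$$
For a random variable $\xi$, put $\norm{\xi}_{L^r}\coloneqq(\E\abs{\xi}^r)^{1/r}$ and $\norm{\xi}_{\psi_2}\coloneqq\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$. A centered random vector $Z$ is called $K$-subgaussian if
$$
\norm{\ip{Z}{v}}_{\psi_2}\le K\norm{\ip{Z}{v}}_{L^2}\quad\text{for all }v\in\R^d,
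$$
and isotropic if $\norm{\ip{Z}{v}}_{L^2}=\norm{v}_2$ for all $v$. The constant implicit in $\lesssim$ depends only on the parameters in the subscript. Here are the results of \cite{ACS} that we reprove, in the form given in \cite{AV}.

\begin{theorem}\label{thm:main}
Fix an integer $p\ge2$ and a bounded set $T\subset\R^d$. If $Z\in\R^d$ is centered, isotropic and $K$-subgaussian, then its independent copies $Z_1,\ldots,Z_N$ satisfy
$$
\E\sup_{v\in T}\abs*{\sum_{i=1}^N\ip{Z_i}{v}^p-N\E\ip{Z}{v}^p}
\lesssim_{K,p}\gamma(T)^p+\sqrt N\,\gamma(T)\rad(T)^{p-1}.
$$
\end{theorem}

\begin{corollary}\label{cor:tensors}
Fix an integer $p\ge2$. If $X\in\R^d$ is centered and $K$-subgaussian with covariance $\Sigma\ne0$, then its independent copies $X_1,\ldots,X_N$ satisfy
$$
\E\norm*{\frac1N\sum_{i=1}^N X_i^{\otimes p}-\E X^{\otimes p}}
\lesssim_{K,p}\norm{\Sigma}^{p/2}\left(\frac{r(\Sigma)^{p/2}}{N}+\sqrt{\frac{r(\Sigma)}{N}}\right).
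$$
\end{corollary}

For the corollary, we may pass to the range of $\Sigma$ and assume that $\Sigma$ is invertible. With $Z=\Sigma^{-1/2}X$ and $T=\Sigma^{1/2}S^{d-1}$, the supremum in Theorem~\ref{thm:main} equals $N$ times the error \eqref{eq:error}. It remains to substitute
$$
\rad(T)=\norm{\Sigma}^{1/2},\qquad
\gamma(T)=\E\norm{\Sigma^{1/2}g}_2\le\norm{\Sigma}^{1/2}r(\Sigma)^{1/2}.
$$

\section{Self-Normalization Approach}

We take for granted the elementary facts on tails, moments and independent sums of subgaussian random variables \cite[Sections 2.5--2.6]{HDP}. The only other result that we import is the following form of the majorizing measure theorem \cite{Tal}. It is stated in \cite[Theorem 4.1]{LMPV}, with the tail bound taken from \cite[Theorem 3.2]{Dir}.

\begin{theorem}[Talagrand's comparison inequality]\label{thm:talagrand}
Let $T\subset\R^n$ be a bounded set containing the origin. Let $(Y_v)_{v\in T}$ be a random process with continuous paths such that $Y_0=0$ and
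$$
\norm{Y_v-Y_w}_{\psi_2}\le M\norm{v-w}_2\quad\text{for all }v,w\in T.
$$
Then, for each $u\ge1$, with probability at least $1-e^{-u^2}$,
$$
\sup_{v\in T}\abs{Y_v}\lesssim M\big(\gamma(T)+u\rad(T)\big).
$$
\end{theorem}

\begin{remark}[The role of the comparison inequality]
The proofs in \cite{ACS,AV} also rest on the majorizing measure theorem, and some input of this kind is unavoidable. Indeed, the case $N=1$, $p=2$ of Theorem~\ref{thm:main} already implies the comparison $\E\sup_{v\in T}\abs{\ip{Z}{v}}\lesssim_K\gamma(T)$.
\end{remark}

Theorem~\ref{thm:talagrand} does not apply to our process as it stands, because $p$-th powers of subgaussian variables can have heavier tails. However, an increment $\ip{Z}{v}^p-\ip{Z}{w}^p$ is the product of the subgaussian variable $\ip{Z}{v-w}$ and a multiplier. The next lemma says that a sum of such products is subgaussian on any event where the multipliers are bounded in $\ell^2$.

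\begin{lemma}[Self-normalization]\label{lem:products}
Let $(\xi_i,\eta_i)$, $i=1,\ldots,N$, be independent copies of a pair of random variables $(\xi,\eta)$, and let $L>0$. Assume that $\norm{\xi}_{\psi_2}\le1$ and $\sqrt N\norm{\eta}_{L^4}\le L$. If $\EE$ is any event on which $\sum_{i=1}^N\eta_i^2\le L^2$, then
$$
\norm[\bigg]{\one_{\EE}\sum_{i=1}^N\big(\xi_i\eta_i-\E\xi\eta\big)}_{\psi_2}\lesssim L.
$$
\end{lemma}

Here $\eta$ may depend on $\xi$ arbitrarily, and $\EE$ may depend on the entire sample. The lemma comes from taking expectations in the numeric inequality
\begin{equation}\label{eq:numeric}
e^{xy-y^2/2}\le1+xy+\tfrac12y^2e^{x^2/2},\qquad x,y\in\R.
\end{equation}
Appendix~\ref{a:lemma} contains the few lines needed to prove both.

\begin{remark}[Related ideas]
Subtracting a random quadratic term in the exponent is the basic device in the theory of self-normalized sums; see de la Pe\~na, Klass and Lai \cite{DKL}. An inequality similar to \eqref{eq:numeric} is used by Bercu and Touati \cite{BT}. Their method would subtract the squares of the summands, whereas we subtract only the squares of the multipliers $\eta_i$. Mendelson \cite{Men} treats sums with dependent multipliers by symmetrization and rearrangement.
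\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Adding the origin to $T$ changes neither side of the inequality, and both sides are homogeneous of degree $p$. So we may assume that $0\in T$ and $\rad(T)=1$. Let $A$ be the $N\times d$ matrix with rows $Z_i$. Fix $u\ge1$ and set
$$
S_v\coloneqq\sum_{i=1}^N\ip{Z_i}{v}^p-N\E\ip{Z}{v}^p,\qquad
\Lambda\coloneqq(\gamma(T)+u)^{p-1}+\sqrt N.
$$

\smallskip

{\em Step 1: A likely event.}
This step is the usual proof of the subgaussian Chevet inequality \cite[Theorem 8.7.1]{HDP}. Let $q\coloneqq2(p-1)$, and let $B\subset\R^N$ be the unit ball of the norm dual to $\ell^q$, so that $\norm{Av}_q=\sup_{y\in B}\ip{Av}{y}$. Since $q\ge2$, the set $B$ lies in the Euclidean unit ball.

The sum $\ip{Av}{y}=\sum_iy_i\ip{Z_i}{v}$ has independent centered terms, so its $\psi_2$ norm is $\lesssim_K\norm{v}_2\norm{y}_2$ for all $v\in\R^d$ and $y\in\R^N$. Hence, for $(v,y)$ and $(w,z)$ in $T\times B$,
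\begin{align*}
\norm{\ip{Av}{y}-\ip{Aw}{z}}_{\psi_2}
&\le\norm{\ip{A(v-w)}{y}}_{\psi_2}+\norm{\ip{Aw}{y-z}}_{\psi_2}\\
&\lesssim_K\norm{(v,y)-(w,z)}_2.
\end{align*}
We have $\rad(T\times B)\le\sqrt2$ and, with $g\sim N(0,I_N)$,
$$
\gamma(T\times B)\le\gamma(T)+\E\norm{g}_q\lesssim_p\gamma(T)+N^{1/q}.
$$
By Theorem~\ref{thm:talagrand}, there is an event $\EE$ of probability at least $1-e^{-u^2}$ on which $\sup_{v\in T}\norm{Av}_q\lesssim_{K,p}\gamma(T)+u+N^{1/q}$. Raising this to the power $q$ gives
\begin{equation}\label{eq:event}
\sup_{v\in T}\norm{Av}_q^q\lesssim_{K,p}\Lambda^2\quad\text{on }\EE.
\end{equation}

\smallskip

{\em Step 2: Subgaussian increments.}
Fix distinct $v,w\in T$, and write $a=\ip{Z}{v}$ and $b=\ip{Z}{w}$. Factor
$$
a^p-b^p=K\norm{v-w}_2\,\xi\eta,\quad\text{where}\quad
\xi\coloneqq\frac{a-b}{K\norm{v-w}_2},\quad
\eta\coloneqq\frac{a^p-b^p}{a-b},
$$
with $\eta\coloneqq0$ if $a=b$. Define $(\xi_i,\eta_i)$ from $Z_i$ in the same way. Then $\norm{\xi}_{\psi_2}\le1$, and the mean value theorem gives
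\begin{equation}\label{eq:eta}
\eta^2\le p^2\big(\abs{a}^{2p-2}+\abs{b}^{2p-2}\big).
\end{equation}
Since $a$ and $b$ have $\psi_2$ norms at most $K$, it follows that $\sqrt N\norm{\eta}_{L^4}\lesssim_{K,p}\sqrt N\le\Lambda$. Moreover, by \eqref{eq:eta} and \eqref{eq:event},
$$
\sum_{i=1}^N\eta_i^2\le p^2\big(\norm{Av}_q^q+\norm{Aw}_q^q\big)\lesssim_{K,p}\Lambda^2\quad\text{on }\EE.
$$
Thus Lemma~\ref{lem:products} applies with $L=C(K,p)\Lambda$, and it yields
\begin{equation}\label{eq:increments}
\norm{\one_{\EE}S_v-\one_{\EE}S_w}_{\psi_2}\lesssim_{K,p}\Lambda\norm{v-w}_2.
\end{equation}

\smallskip

{\em Step 3: Comparison.}
The event $\EE$ is the same for all $v$ and $w$, so \eqref{eq:increments} lets us apply Theorem~\ref{thm:talagrand} to the process $Y_v=\one_{\EE}S_v$. This process agrees with $S_v$ on $\EE$. Therefore, with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{eq:tail}
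\sup_{v\in T}\abs{S_v}\lesssim_{K,p}\Lambda\,(\gamma(T)+u)=(\gamma(T)+u)^p+\sqrt N\,(\gamma(T)+u).
\end{equation}
As $\gamma(T)\ge\sqrt{2/\pi}$ and $u\ge1$, the right side is $\lesssim_pu^p\big(\gamma(T)^p+\sqrt N\gamma(T)\big)$. None of the constants depends on $u$, so integration over $u\ge1$ gives
$$
\E\sup_{v\in T}\abs{S_v}\lesssim_{K,p}\gamma(T)^p+\sqrt N\,\gamma(T),
$$
as required.
\end{proof}

\section{Remarks}

The proof gives more than a bound in expectation. After rescaling, \eqref{eq:tail} is the sharp tail estimate of \cite[Remark 2.3]{ACS} for linear functionals.

The function $x^p$ entered only through \eqref{eq:eta} and the fact that it vanishes at zero. Hence the same proof covers $\abs{x}^p$ for every real $p\ge2$. For $1<p<2$, run Step 1 with $q=2$ and use H\"older's inequality in the form $\sum_i\abs{\ip{Z_i}{v}}^{2p-2}\le N^{2-p}\norm{Av}_2^{2p-2}$. Steps 2 and 3 then go through with $\Lambda=N^{1-p/2}(\gamma(T)+u)^{p-1}+\sqrt N$, and we recover Shang's bound \cite{Shang} in our setting:
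$$
\E\sup_{v\in T}\abs*{\sum_{i=1}^N\abs{\ip{Z_i}{v}}^p-N\E\abs{\ip{Z}{v}}^p}
\lesssim_{K,p}N^{1-p/2}\gamma(T)^p+\sqrt N\gamma(T)\rad(T)^{p-1}.
$$

Linearity is not needed either. Let $\FF$ be a finite class of functions that contains $0$ and satisfies $\norm{f(Z)-h(Z)}_{\psi_2}\le K\norm{f(Z)-h(Z)}_{L^2}<\infty$ for all $f,h\in\FF$. Identify the span of $\FF$ in $L^2$ with a Euclidean space, take $T=\FF$, and replace $Av$ by $(f(Z_i))_{i=1}^N$. In Step 1, first center the functions. This increases the $\psi_2$ norms by at most an absolute factor and, when $\rad(T)=1$, changes the $\ell^q$ norms by at most $N^{1/q}$. So \eqref{eq:event} still holds, and Steps 2 and 3 are unchanged. Countable classes follow by monotone convergence.

\begin{appendices}

\section{Proof of Lemma \ref{lem:products}}\label{a:lemma}

Fix $x\in\R$ and let $h(y)\coloneqq e^{xy-y^2/2}$. Then $h(0)=1$, $h'(0)=x$ and, with $s=y-x$,
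$$
h''(y)=(s^2-1)e^{-s^2/2}\,e^{x^2/2}\le e^{x^2/2},
$$
since the maximum of $(s^2-1)e^{-s^2/2}$ is $2e^{-3/2}<1$. Taylor's formula now gives \eqref{eq:numeric}.

Let $\lambda\in\R$, substitute $x=\xi$ and $y=\lambda\eta$ in \eqref{eq:numeric}, and take expectations. By the Cauchy--Schwarz inequality, $\E\eta^2e^{\xi^2/2}\le\norm{\eta}_{L^4}^2(\E e^{\xi^2})^{1/2}\le2L^2/N$. Thus
$$
\E e^{\lambda\xi\eta-\lambda^2\eta^2/2}
\le1+\lambda\E\xi\eta+\frac{\lambda^2L^2}{N}
\le\exp\Big(\lambda\E\xi\eta+\frac{\lambda^2L^2}{N}\Big).
$$
Put $S\coloneqq\sum_{i=1}^N(\xi_i\eta_i-\E\xi\eta)$. Using first that $\sum_i\eta_i^2\le L^2$ on $\EE$, and then the independence of the pairs, we find
$$
\E\one_{\EE}e^{\lambda S}
\le e^{\lambda^2L^2/2}\,\E\exp\Big(\lambda S-\frac{\lambda^2}{2}\sum_{i=1}^N\eta_i^2\Big)
\le e^{3\lambda^2L^2/2}.
$$
For $t>0$, Markov's inequality with $\lambda=\pm t/(3L^2)$ yields
$$
\mathbb{P}\{\abs{\one_{\EE}S}>t\}\le2e^{-t^2/(6L^2)},
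$$
and therefore $\norm{\one_{\EE}S}_{\psi_2}\lesssim L$. \qed

\end{appendices}

\end{document}
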